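\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage[square,comma]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\innp}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Alternating Linear Minimization: \\
  one short proof for both step-size rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

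\begin{document}

\maketitle

\begin{abstract}
  Braun, Pokutta, and Weismantel showed that von Neumann's alternating
  projections keep their $O(1/t)$ rate when every projection is replaced
  by one Frank--Wolfe step. Their proof imports two separate analyses of
  the cyclic block conditional gradient method, one for the step size
  $2/(t+2)$ and one for short steps. We give a self-contained proof of
  about one page that treats both rules at once, by completing one square
  and telescoping one sum. It yields all their primal and dual gap bounds
  with smaller constants, and for short steps the constant no longer
  depends on the distance between the sets.
\end{abstract}

\section{Introduction}

Let $P, Q \subseteq \RR^n$ be nonempty compact convex sets, each accessible
only through a \emph{linear minimization oracle (LMO)}. The task is to
approximate a solution of
\begin{equation}
  \label{eq:problem}
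  \min_{x \in P,\, y \in Q} \norm{x - y}^2,
\end{equation}
and thereby either a common point of the sets or a hyperplane between them.
The \emph{Alternating Linear Minimizations} algorithm (ALM) of \citet{BPW}
takes one Frank--Wolfe step in $P$, then one in $Q$, and repeats. Their main
result \citep[Proposition~4.1]{BPW} is that the primal gap and the best
dual gap for \eqref{eq:problem} are $O(1/t)$, under both the agnostic and the
short step-size rule. Earlier uses of linear minimization for distance
problems include \citet{Gilbert} and, for two polytopes, \citet{GJ}.

The difficulty in analyzing ALM is that the oracle for $Q$ is called after
the point in $P$ has moved. \citet{BPW} leave this to the general theory of
\citet{BPS}, which is the closest earlier work. There the movement is
treated as an error, through a Lipschitz estimate for blockwise gaps
(Lemma~3.2). For the agnostic rule the error is small because the steps are
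small (Lemmas~4.1--4.3). Short steps have no prescribed length, and
\citet[Section~4.2]{BPS} note that their first argument does not seem to
adapt easily. They develop a second one, which bounds squared blockwise gaps
and squared movements by the decrease of the objective (Lemmas~4.6--4.8) on
the way to their Theorem~4.13.

More recently, \citet{BHPW} analyzed short steps under much more general
block schedules, absorbing changes of the gradient into the progress by means
of the perspective of the Huber loss. Their steps use the global smoothness
constant, so for \eqref{eq:problem} they are half as long as those of ALM
before truncation.

\subsubsection*{Contribution}

\paragraph{One proof for both rules}
We show that under either rule an iteration of ALM is as good as a
\emph{simultaneous} Frank--Wolfe step of size $\gamma = 2/(t+2)$ in both
sets, up to an additive $\gamma^2 D_Q^2$, where $D_Q$ is the diameter of $Q$.
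The intermediate point is eliminated by completing a square, so the length
of the step actually taken in $P$ is never estimated. This removes the
blockwise gaps, their Lipschitz estimate, and the whole second analysis. One
weighted sum then gives Theorem~\ref{thm:main}, which implies all four bounds
of \citet[Proposition~4.1]{BPW}.

Both tools have a history. The completed square is the one behind the
Euclidean case of the four-point property of \citet{CT} for exact
alternating minimization; we apply it to a projection onto a segment. The
weights in the sum are standard for the Frank--Wolfe algorithm, see
\citet{FG} and \citet{Bach}. No result of these papers is assumed.

\paragraph{Certificates}
The same sum shows that a weighted average of the differences $x_t - y_t$
separates disjoint sets, in the spirit of the averaged certificates of
\citet{Bach}. With this as an additional test, the exact algorithm for
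polytopes also has a short analysis.

\subsubsection*{Outline}
Section~\ref{sec:progress} recalls the algorithm and estimates one iteration.
Section~\ref{sec:alm} completes the proof of the main theorem and then turns
to its consequences for disjoint sets and for polytopes.

\subsubsection*{Preliminaries}
Norms are Euclidean. We write $D_P, D_Q$ for the diameters of $P, Q$, and put
\[
  d \doteq \dist(P,Q), \qquad
  K \doteq (D_P + D_Q)^2 + D_Q^2, \qquad
  m(w) \doteq \min_{x \in P,\, y \in Q} \innp{w}{x - y}.
\]
Let $w^*$ be the point of least norm in $P - Q$, so that $\norm{w^*} = d$.
We use $\norm{p - q}^2 \geq 0$ in the form
\begin{equation}
  \label{eq:square}
  2 \innp{p}{q} - \norm{p}^2 \leq \norm{q}^2 .
\end{equation}
For iterates $x_t \in P$ and $y_t \in Q$, the difference, the
\emph{primal gap}, and the \emph{dual gap} are
\[
  w_t \doteq x_t - y_t, \qquad
  h_t \doteq \norm{w_t}^2 - d^2, \qquad
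  g_t \doteq \norm{w_t}^2 - m(w_t).
\]
Inequality~\eqref{eq:square} for $p = w_t$ and $q = w^*$ gives
$2 m(w_t) - \norm{w_t}^2 \leq d^2$, and hence
\begin{equation}
  \label{eq:duality}
  0 \leq h_t \leq 2 g_t .
\end{equation}

\section{Progress of a single alternation}
\label{sec:progress}

\begin{algorithm}[H]
  \caption{Alternating Linear Minimizations \citep{BPW}}
  \label{alg:alm}
  \begin{algorithmic}[1]
    \Require $x_0 \in P$, $y_0 \in Q$, and LMOs for $P$ and $Q$
    \Ensure $(x_t, y_t) \in P \times Q$ for $t \geq 1$
    \For{$t = 0, 1, \dotsc$}
      \State $u_t \gets \argmin_{x \in P} \innp{x_t - y_t}{x}$
      \State $x_{t+1} \gets x_t + \gamma_{t,1} (u_t - x_t)$
      \State $v_t \gets \argmin_{y \in Q} \innp{y_t - x_{t+1}}{y}$
      \State $y_{t+1} \gets y_t + \gamma_{t,2} (v_t - y_t)$
    \EndFor
  \end{algorithmic}
\end{algorithm}

The \emph{agnostic rule} is $\gamma_{t,1} = \gamma_{t,2} = 2/(t+2)$, and the
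\emph{short step rule} is
\[
  \gamma_{t,1} = \min\left\{
    \frac{\innp{x_t - y_t}{x_t - u_t}}{\norm{x_t - u_t}^2}, 1 \right\},
  \qquad
  \gamma_{t,2} = \min\left\{
    \frac{\innp{y_t - x_{t+1}}{y_t - v_t}}{\norm{y_t - v_t}^2}, 1 \right\},
\]
with $0/0$ read as $0$. The numerators are nonnegative by the choice of $u_t$
and $v_t$. Thus short steps are exact line searches: $x_{t+1}$ is the point
of the segment $[x_t, u_t]$ nearest to $y_t$, and $y_{t+1}$ is the point of
$[y_t, v_t]$ nearest to $x_{t+1}$.

\begin{proposition}[Progress]
  \label{prop:progress}
  Under either rule, for every $t \geq 0$ and with $\gamma \doteq 2/(t+2)$,
  \begin{equation}
    \label{eq:progress}
    h_{t+1} \leq h_t - 2 \gamma g_t + \gamma^2 K .
  \end{equation}
\begin{proof}
Let $v$ maximize $\innp{w_t}{\cdot}$ over $Q$, so that
$m(w_t) = \innp{w_t}{u_t - v}$. Put
\[
  p \doteq x_{t+1} - y_t, \qquad
  a \doteq \gamma (u_t - x_t), \qquad
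  b \doteq \gamma (y_t - v).
\]
Then $\innp{w_t}{a + b} = -\gamma g_t$ and
$\norm{a + b} \leq \gamma (D_P + D_Q)$.

The step in $P$ satisfies
\begin{equation}
  \label{eq:stepP}
  \norm{p}^2 \leq \innp{p}{w_t + a}.
\end{equation}
Indeed, under the agnostic rule $p = w_t + a$. Under the short step rule $p$
is the point of least norm in the segment $[w_t, u_t - y_t]$, which contains
$w_t + a$, and \eqref{eq:stepP} is the first-order optimality condition.

The step in $Q$ satisfies
\begin{equation}
  \label{eq:stepQ}
  \norm{w_{t+1}}^2
  \leq \norm{p + \gamma (y_t - v_t)}^2
  \leq \norm{p}^2 + 2 \innp{p}{b} + \gamma^2 D_Q^2 .
\end{equation}
The first inequality holds because $\gamma_{t,2}$ is either $\gamma$ or the
best step size in $[0,1]$, and the second because
$\innp{p}{v_t} \geq \innp{p}{v}$.

Now \eqref{eq:stepP} and \eqref{eq:square} eliminate $p$:
\begin{align*}
  \norm{p}^2 + 2 \innp{p}{b}
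  &\leq 2 \innp{p}{w_t + a + b} - \norm{p}^2 \\
  &\leq \norm{w_t + a + b}^2
  \leq \norm{w_t}^2 - 2 \gamma g_t + \gamma^2 (D_P + D_Q)^2 .
\end{align*}
Insert this into \eqref{eq:stepQ} and subtract $d^2$.
\end{proof}
\end{proposition}

\section{Convergence of Alternating Linear Minimizations}
\label{sec:alm}

From here on the choice of rule plays no role in the argument.

\begin{theorem}[Primal and dual convergence]
  \label{thm:main}
  Let $P$ and $Q$ be nonempty compact convex sets. Run
  Algorithm~\ref{alg:alm} with either rule, and let
  $z_t \doteq (x_t + y_t)/2$. Then for every $T \geq 1$,
  \begin{align}
    \label{eq:primal}
    \max\{\dist(z_T, P)^2, \dist(z_T, Q)^2\}
    \leq \frac{\norm{x_T - y_T}^2}{4}
    &\leq \frac{K}{T+2} + \frac{\dist(P,Q)^2}{4},
    \\
    \label{eq:dual}
    \min_{1 \leq t \leq T} \, \max_{x \in P,\, y \in Q}
    \left( \norm{x_t - y_t}^2 - \innp{x_t - y_t}{x - y} \right)
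    &\leq \frac{6K}{T+2},
  \end{align}
  where $K = (D_P + D_Q)^2 + D_Q^2$.
\begin{proof}
Multiplied by $(t+1)(t+2)$, Inequality~\eqref{eq:progress} reads
\[
  (t+1)(t+2) h_{t+1} - t(t+1) h_t + 2 (t+1) (2 g_t - h_t)
  \leq 4K \, \frac{t+1}{t+2}.
\]
Summing over $0 \leq t < T$ and using $\frac{t+1}{t+2} \leq \frac{T+1}{T+2}$,
we obtain
\begin{equation}
  \label{eq:sum}
  T(T+1) h_T + 2 \sum_{t=0}^{T-1} (t+1) (2 g_t - h_t)
  \leq \frac{4K \, T(T+1)}{T+2}.
\end{equation}
Every term on the left is nonnegative by \eqref{eq:duality}. Keeping only
the first gives $h_T \leq 4K/(T+2)$. This proves \eqref{eq:primal}, as $z_T$
is at distance $\norm{w_T}/2$ from both $x_T \in P$ and $y_T \in Q$.

Next use \eqref{eq:sum} with $T+1$ in place of $T$, keeping only the summands
$1 \leq t \leq T$. We have just seen that $(t+1) h_t \leq 4K$ for these $t$,
so
\[
  \sum_{t=1}^{T} (t+1) g_t
  \leq K (T+1) + \frac{1}{2} \sum_{t=1}^{T} (t+1) h_t
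  \leq K (3T + 1).
\]
The weights add up to $T(T+3)/2$, and $(3T+1)(T+2) \leq 3T(T+3)$ for
$T \geq 1$. Hence
\[
  \min_{1 \leq t \leq T} g_t
  \leq \frac{2K (3T+1)}{T(T+3)} \leq \frac{6K}{T+2}.
  \qedhere
\]
\end{proof}
\end{theorem}

It remains to check that nothing has been lost in the constants.

\begin{remark}[Comparison to the original bounds]
  \label{rem:compare}
  Put $S \doteq D_P^2 + D_Q^2$ and
  $c \doteq (D_P + D_Q + d) \max\{D_P, D_Q\} + 2S$.
  Proposition~4.1 of \citet{BPW} consists of \eqref{eq:primal} and
  \eqref{eq:dual} with $K/(T+2)$ and $6K/(T+2)$ replaced, respectively, by
  \begin{align*}
    \frac{(1 + 2\sqrt{2}) S}{T+2}
    \quad &\text{and} \quad
    \frac{6.75 (1 + 2\sqrt{2}) S}{T+2}
    && \text{for the agnostic rule,} \\
    \frac{4c}{T+4}
    \quad &\text{and} \quad
    \frac{16c}{T+4}
    && \text{for the short step rule.}
  \end{align*}
  All four bounds follow from Theorem~\ref{thm:main}, because
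  $K \leq 3S \leq c$, $3 < 1 + 2\sqrt{2}$, and $T + 4 \leq 2(T+2)$.

  The bounds concern the generated iterates, that is, $T \geq 1$. At the
  starting point the original primal bound for short steps is immediate, as
  $h_0 \leq (d + D_P + D_Q)^2 - d^2 \leq 4c$. The agnostic one does not extend
  to $T = 0$, as $P = [0,1]$, $Q = \{-4\}$, $x_0 = 1$ shows.
\end{remark}

\subsection{Certificates of disjointness}

We say that $w$ \emph{separates} if $m(w) > 0$. Such a vector is the normal
of a hyperplane strictly between $P$ and $Q$, and two LMO calls test the
condition. The next statement gives the certificates of
\citet[Corollaries~4.3 and~4.4]{BPW} with smaller constants, and adds one
based on
\[
  s_T \doteq \sum_{t=0}^{T-1} (t+1) w_t .
\]

\begin{corollary}[Disjoint sets]
  \label{cor:disjoint}
  Let $T \geq 1$. Under either rule, $\norm{w_T}^2 > 4K/(T+2)$ implies
  $P \cap Q = \emptyset$. Conversely, suppose that $P \cap Q = \emptyset$.
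  \begin{enumerate}
  \item If $T + 2 > 4K/d^2$, then $\norm{w_T}^2 > 4K/(T+2)$.
  \item\label{it:average} If $T + 2 > 2K/d^2$, then $s_T$ separates, and so
    does one of $w_0, \dotsc, w_{T-1}$.
  \item\label{it:last} If $T + 2 > 4K (D_P + D_Q)^2/d^4$, then $w_T$
    separates.
  \end{enumerate}
\begin{proof}
The claims about $\norm{w_T}$ follow from $0 \leq h_T \leq 4K/(T+2)$.

For item~\ref{it:average}, observe that
$2 g_t - h_t = \norm{w_t}^2 + d^2 - 2 m(w_t) \geq 2 (d^2 - m(w_t))$.
As $m$ is a minimum of linear functions, \eqref{eq:sum} yields
\[
  m(s_T) \geq \sum_{t=0}^{T-1} (t+1) \, m(w_t)
  \geq T(T+1) \left( \frac{d^2}{2} - \frac{K}{T+2} \right) > 0 .
\]

For item~\ref{it:last}, optimality of $w^*$ gives $\innp{w^*}{q} \geq d^2$
for all $q \in P - Q$, and in particular $\norm{w_T - w^*}^2 \leq h_T$.
Also $\innp{w_T - w^*}{w_T} \geq 0$, since $\norm{w_T} \geq \norm{w^*}$.
Thus for all $q \in P - Q$,
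\[
  \innp{w_T}{q}
  \geq \innp{w^*}{q} + \innp{w_T - w^*}{q - w_T}
  \geq d^2 - (D_P + D_Q) \sqrt{h_T} > 0 .
  \qedhere
\]
\end{proof}
\end{corollary}

\subsection{Exact decision for polytopes}

Let $P$ and $Q$ be polytopes, and let $x_0$, $y_0$ and all oracle answers be
vertices. Following \citet[Section~4.2]{BPW}, let $\varepsilon_{PQ}$ be the
least positive value of $\dist(\conv U, \conv V)$ over the finitely many
nonempty sets $U$ of vertices of $P$ and $V$ of vertices of $Q$, or $\infty$
if there is no positive value. Their adaptive algorithm interrupts ALM after
$T = 2^k + 1$ iterations, for $k = 0, 1, \dotsc$. It tests whether $w_T$
separates, and solves a linear program to look for a point in
\begin{equation}
  \label{eq:lp}
  \conv\{x_0, u_0, \dotsc, u_{T-1}\} \cap
  \conv\{y_0, v_0, \dotsc, v_{T-1}\}.
\end{equation}
It stops when a test succeeds. We add one more test, namely whether $s_T$
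separates.

\begin{proposition}[Exact variant]
  \label{prop:exact}
  Under either rule, this algorithm returns a point of $P \cap Q$ within
  $\max\{4, 16K/\varepsilon_{PQ}^2\}$ LMO calls if the polytopes intersect,
  and a separating vector within $\max\{4, 8K/d^2\}$ LMO calls otherwise.
  These counts exclude the tests, of which there are logarithmically many.
\begin{proof}
Suppose that $d = 0$, and let $R \doteq 4K/\varepsilon_{PQ}^2$. For
$T + 2 > R$, Theorem~\ref{thm:main} gives
$\norm{x_T - y_T} < \varepsilon_{PQ}$. The two hulls in \eqref{eq:lp} contain
$x_T$ and $y_T$, respectively, so they intersect. If instead $d > 0$, let
$R \doteq 2K/d^2$. Then $s_T$ separates for $T + 2 > R$ by
Corollary~\ref{cor:disjoint}.

The first test is at $T = 2$, and $T$ at most doubles between tests. In both
cases the algorithm therefore stops within $\max\{2, 2R\}$ iterations, each
of which makes two LMO calls.
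\end{proof}
\end{proposition}

\begin{remark}[Role of the additional test]
  Apart from the four calls preceding the first test, these counts are at
  most those of \citet[Proposition~4.8]{BPW}, again because
  $K \leq 3S \leq c$. Without the test of $s_T$, the bound for intersecting
  polytopes is unchanged, and item~\ref{it:last} of
  Corollary~\ref{cor:disjoint} gives termination for disjoint ones with a
  bound of order $d^{-4}$. We do not claim the order $d^{-2}$ stated by
  \citet{BPW} for that unmodified algorithm: a bound on the best dual gap
  shows that some $w_t$ separates, but that iterate need not be among those
  tested. The vector $s_T$ separates at every time past the threshold.
\end{remark}

\end{document}
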